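\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\Fn}{\widehat F_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The exact Marcinkiewicz--Zygmund exponent for V-statistics with H\"older kernels of order two under polynomial strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
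\maketitle

\begin{abstract}
A degenerate V-statistic of order two is expected to converge with twice the exponent of a sample mean. We determine when this is true for $\gamma$-H\"older kernels and identically distributed observations in $[0,1]^d$ with strong mixing coefficients $\alpha(n)=O(n^{-\vt})$. For all $\vt,\gamma>0$ and all $d$, the supremum of the exponents for which a Marcinkiewicz--Zygmund strong law holds for all such observations and degenerate kernels is
\[
\min\Big\{1,\ \frac{2\vt}{1+\vt},\ \frac12+(1+2\vt)\frac\gamma d\Big\}.
\]
For instance, if $\vt=1$, the exponent doubles for all Lipschitz kernels exactly when $d\le6$. The first-order theory has no such dependence on smoothness or dimension. For kernels of any order that have a product envelope in $L^p$, $p>1$, and satisfy a polynomial bracketing condition, the V-statistic is asymptotically linear and has the exponent of a sample mean. For these kernels, stationary data and $p>2$, the central limit theorem and the law of the iterated logarithm follow under $\sum n^{2/(p-2)}\alpha(n)<\infty$, and under $\sum\alpha(n)<\infty$ if the envelope is bounded.
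\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\N}$ be identically distributed random elements of a measurable space $E$, with common law $F$ and empirical measures $\Fn:=\frac1n\sum_{i=1}^n\delta_{X_i}$. A symmetric measurable kernel $g:E^m\to\R$ defines the functional $\V_g(F):=\int g\,dF^{\otimes m}$, whose plug-in estimator $\V_g(\Fn)$ is a V-statistic of order $m$. We look for the exponents $r$ for which the Marcinkiewicz--Zygmund strong law (MZ-SLLN)
\begin{equation}\label{mz}
n^r\,\big|\V_g(\Fn)-\V_g(F)\big|\longrightarrow0\qquad\pr\text{-a.s.}
\end{equation}
holds when the data are strongly mixing. For two $\sigma$-fields let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\pr[A\cap B]-\pr[A]\pr[B]|$ over $A\in\mathcal A$ and $B\in\mathcal B$. Our standing assumption is that, for some $\vt,C_\alpha>0$ and all $n\in\N$,
\begin{equation}\label{mix}
\alpha(n):=\sup_k\alpha\big(\sigma(X_i:i\le k),\sigma(X_i:i\ge k+n)\big)\le C_\alpha n^{-\vt}.
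\end{equation}

For sample means of bounded variables, (\ref{mz}) holds for every $r$ below
\[
r_\vt:=\min\Big\{\frac12,\frac{\vt}{1+\vt}\Big\},
\]
and this value is optimal \cite{Berbee,RioMZ}. Put $g_1(x):=\int g(x,\cdot)\,dF^{\otimes(m-1)}$. For $m=2$ we have
\[
\V_g(\Fn)-\V_g(F)=2\int g_1\,d(\Fn-F)+Q_n(g),\qquad Q_n(g):=\int g\,d(\Fn-F)^{\otimes2}.
\]
The kernel is called \emph{degenerate} if $g_1$ is $F$-a.s.\ constant, so that only $Q_n(g)$ remains. One therefore expects the exponent $r_\vt$ in general and $2r_\vt$ in the degenerate case.

Z\"ahle \cite[Section 3.3]{Zaehle} obtained results of this form, with $\min\{1,\vt\}/2$ in place of $r_\vt$. He combined a MZ-SLLN for the empirical distribution function with continuity properties of $\V_g$ from \cite{BZ}. These rest on integration by parts, and so concern real observations and kernels of (locally) bounded variation. For absolutely regular data no regularity of the kernel is needed, because distant observations can be coupled with independent ones \cite{Yoshihara,DS}. Strong mixing provides no such coupling. The question is how much regularity it really requires.

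We show that the answer is different for the two terms of the decomposition. Doubling of the exponent requires a definite amount of smoothness per dimension. In Section \ref{s:deg} we give this threshold and the exact exponent below it. On the other hand, any polynomial amount of regularity makes the nonlinear terms negligible at the rate of the linear one. This is the content of Section \ref{s:gen}, where kernels may be of any order, unbounded and discontinuous. Sections \ref{s:up}--\ref{s:lin} contain the proofs.

\section{Strong laws for degenerate V-statistics}\label{s:deg}

In this section $E=[0,1]^d$ and $m=2$. For $\gamma>0$ let $\mathbb H^\gamma$ be the class of symmetric kernels on $E^2$ whose derivatives of order $\lceil\gamma\rceil-1$ exist and are H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$. Thus $\mathbb H^1$ consists of the Lipschitz kernels. Set
\[
\kappa:=\min\Big\{2r_\vt,\ \frac12+(1+2\vt)\frac\gamma d\Big\}.
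\]

\begin{theorem}\label{t:up}
Let $(X_i)$ be identically distributed in $[0,1]^d$ and satisfy (\ref{mix}), and let $g\in\mathbb H^\gamma$. Then $n^rQ_n(g)\to0$ $\pr$-a.s.\ for every $r<\kappa$. In particular, if $g$ is degenerate, then (\ref{mz}) holds for every $r<\kappa$.
\end{theorem}

The next theorem shows that no $r>\kappa$ is possible, even for convergence in probability. The coefficient $\rho(n)$ is defined like $\alpha(n)$, using the maximal correlation between the two $\sigma$-fields. It satisfies $\alpha(n)\le\rho(n)$.

\begin{theorem}\label{t:low}
For all $\vt,\gamma>0$ and $d\in\N$ there are a strictly stationary sequence $(X_i)$ that satisfies (\ref{mix}) and has the uniform law $F$ on $[0,1]^d$ as its marginal, and a degenerate kernel $g\in\mathbb H^\gamma$, such that
\[
\limsup_{n\to\infty}\pr\Big[\big|\V_g(\Fn)-\V_g(F)\big|\ge\frac{n^{-\kappa}}{\log n}\Big]>0.
\]
If $\kappa<2r_\vt$, the sequence can be chosen with $\rho(n)\le2n^{-\vt}$ for all $n$.
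\end{theorem}

\begin{remark}\label{r:thr}
The exponent doubles, that is $\kappa=2r_\vt$, if and only if
\[
\frac\gamma d\ \ge\
\begin{cases}
0,&\vt\le1/3,\\[2pt]
\dfrac{3\vt-1}{2(1+\vt)(1+2\vt)},&1/3\le\vt\le1,\\[8pt]
\dfrac1{2+4\vt},&\vt\ge1.
\end{cases}
\]
The threshold is largest at $\vt=1$, where it equals $1/6$. For Lipschitz kernels and $\vt=1$ we get $\kappa=\min\{1,\frac12+\frac3d\}$. Whatever $\vt$ and $\gamma$ are, we have $\kappa<1$ in high dimension. Then $nQ_n(g)$ need not be tight, so the classical weighted $\chi^2$ limit can fail as well.
\end{remark}

Let us compare this with earlier work. Ordinary strong laws for ergodic data are given in \cite{Aaronson}, and MZ-SLLNs under absolute regularity in \cite{DS,Giraudo}. If the coefficients of absolute regularity are $O(n^{-\vt})$ with $\vt>2$, then every bounded measurable degenerate kernel satisfies (\ref{mz}) for all $r<1$; see \cite{DW2}. Theorem \ref{t:low} therefore separates the two notions of mixing even for kernels with any given number of derivatives.

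The closest results under strong mixing are those of Dehling and Wendler \cite{DW1,DW2}, who use an approximate coupling of real observations. For bounded data and degenerate Lipschitz kernels they need $\vt\ge3$ to reach all $r<1$. Theorem \ref{t:up} needs $\vt\ge1$ for this when $d\le6$, and no smaller $\vt$ suffices. Kernels with a product expansion, such as those of bounded variation \cite{BZ} or with integrable Fourier transform \cite{SHW}, can be reduced to sums. We know of no earlier appearance of the second term in $\kappa$.

We make no claim about the boundary case $r=\kappa$, or about exact exponents for degenerate kernels of order $m\ge3$.

\section{Strong laws for general V-statistics}\label{s:gen}

Now let $E$ be arbitrary and $m\ge2$. Let $\phi:E\to[1,\infty)$ be a measurable weight function, and write $\phi^{\otimes m}(x):=\phi(x_1)\cdots\phi(x_m)$. We call a kernel $g$ \emph{$\phi$-regular} (with respect to $F$) if $h:=g/\phi^{\otimes m}$ is bounded and there is a constant $C_g>0$ with the following property. For every $\eta\in(0,\frac12]$ there is a measurable partition of $E$ into at most $\eta^{-C_g}$ cells such that
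\begin{equation}\label{reg}
\int(h^+_\eta-h^-_\eta)\,dF^{\otimes m}\le\eta,
\end{equation}
where $h^+_\eta$ and $h^-_\eta$ denote the supremum and the infimum of $h$ on each product of cells. For $p\in(1,\infty]$ put
\[
r_{\vt,p}:=\min\Big\{\frac12,\ \Big(1-\frac1p\Big)\frac{\vt}{1+\vt}\Big\}.
\]
This is the exponent that Rio's theorem \cite{RioMZ} gives for sample means of variables in $L^p$.

\begin{theorem}\label{t:lin}
Let $(X_i)$ be identically distributed and satisfy (\ref{mix}). Let $\phi\in L^p(F)$ for some $p\in(1,\infty]$, and let $g$ be $\phi$-regular. Then there is $\delta>0$ such that
\begin{equation}\label{linear}
\V_g(\Fn)-\V_g(F)=m\int g_1\,d(\Fn-F)+O\big(n^{-r_{\vt,p}-\delta}\big)\qquad\pr\text{-a.s.}
\end{equation}
Moreover, (\ref{mz}) holds for every $r<r_{\vt,p}$. Both statements also hold for the corresponding U-statistic.
\end{theorem}

\begin{corollary}\label{c:clt}
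Let $(X_i)$ be strictly stationary, let $\phi\in L^p(F)$ for some $p\in(2,\infty]$, and let $g$ be $\phi$-regular. Assume
\begin{equation}\label{dmr}
\sum_{n\ge1}n^{2/(p-2)}\alpha(n)<\infty,
\end{equation}
which for $p=\infty$ means $\sum\alpha(n)<\infty$. Let $\sigma^2:=\Var(g_1(X_1))+2\sum_{i\ge2}\Cov(g_1(X_1),g_1(X_i))$. Then $\sqrt n\,(\V_g(\Fn)-\V_g(F))$ converges in law to $N(0,m^2\sigma^2)$. If $\sigma>0$, then also
\[
\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\log\log n}}\,\big(\V_g(\Fn)-\V_g(F)\big)=m\sigma\qquad\pr\text{-a.s.}
\]
\end{corollary}

\begin{proof}
Since $\alpha(\cdot)$ is nonincreasing, (\ref{dmr}) gives (\ref{mix}) with $\vt=p/(p-2)$, and then $r_{\vt,p}=1/2$. So the remainder in (\ref{linear}) is $o(n^{-1/2})$. A strictly stationary sequence in $L^p$ that satisfies (\ref{dmr}) obeys the central limit theorem \cite{DMR} and the law of the iterated logarithm \cite{RioLIL}. This applies to $(g_1(X_i))$, because $|g_1|\le C\phi$.
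\end{proof}

\begin{example}\label{e:var}
Let $E=\R^d$, and let $|X_1|$ have a finite moment of some positive order. Suppose that $h$ is bounded and satisfies the variation condition
\[
\int\sup_{|y-x|\le t}|h(y)-h(x)|\,dF^{\otimes m}(x)\le Ct^\gamma,\qquad 0<t\le1,
\]
for some $\gamma>0$. Then $g$ is $\phi$-regular: for a large constant $a$, divide a centered box of side about $\eta^{-a}$ into cubes of side $\eta^a$, and use its complement as one more cell. The same partition works if $h$ is bounded and locally H\"older with a polynomially growing constant. This covers Gini's mean difference $g(x,y)=|x-y|$, with $\phi(x)=1+|x|$. If $F$ has a bounded density, it also covers the correlation integral $g(x,y)=\one\{|x-y|\le t_0\}$, with $\phi=1$.
\end{example}

For real observations and bounded kernels that satisfy the variation condition with $\gamma=1$, the central limit theorem and the law of the iterated logarithm obtained by the method of \cite{DW1,DW2} require at least $\vt>3/2$. Corollary \ref{c:clt} replaces this by $\sum\alpha(n)<\infty$, for every dimension, every order and every $\gamma>0$. Condition (\ref{dmr}) is essentially optimal already for sums \cite{DMR}. For unbounded kernels, \cite{DW1,DW2} assume joint moments of the kernel rather than an envelope, so the two sets of assumptions are not nested.

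\section{Proof of Theorem \ref{t:up}}\label{s:up}

The main task is to bound a quadratic form in a sum of $N$-dimensional vectors, where $N$ is a power of $n$. Section \ref{s:one} gives a deviation inequality for a short sum. In Section \ref{s:dec} we apply it at successive scales, to split a long sum into finitely many components that obey deterministic bounds. In Section \ref{s:quad} we test these components against each other.

We write $\|\cdot\|_q$ for the $\ell^q$-norm of a vector. Absolute values and powers of vectors are taken coordinatewise.

\subsection{Auxiliary results, Part I}\label{s:one}

We quote two inequalities. The first is due to Dehling and Philipp \cite{DP}. There is an absolute constant $C_0$ such that random vectors with $\|Y\|_2\le a$, $\|Z\|_2\le b$ and $\ex Y=0$ satisfy, in any dimension,
\begin{equation}\label{hil}
|\ex\ip YZ|\le C_0\,ab\,\alpha(\sigma(Y),\sigma(Z)).
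\end{equation}
Multiplying by a phase and taking real parts extends this to the bilinear pairing of complex vectors. The second is Burkholder's inequality \cite[Theorem 21.1]{Burkholder}. For $q\ge2$, a real martingale $(M_j,\mathcal G_j)$ with $M_0=0$ and differences $d_j$ satisfies
\begin{equation}\label{burk}
\ex\max_j|M_j|^q\le C_q\,\ex\Big(\sum_j\ex[d_j^2|\mathcal G_{j-1}]\Big)^{q/2}+C_q\sum_j\ex|d_j|^q.
\end{equation}

The next lemma uses an interpolation argument familiar from work on vector-valued spectral gaps; see Pisier \cite{Pisier}. What matters here is that the bound is linear in $\alpha$.

\begin{lemma}\label{l:int}
Let $q\ge4$, $\|Z\|_q\le1$ and $\alpha(\sigma(Z),\mathcal G)\le\alpha$. Then, for every $x>0$,
\[
\pr\big[\|\ex[Z|\mathcal G]-\ex Z\|_q>x\big]\le C_0(2/x)^{q/2}\alpha.
\]
\end{lemma}

\begin{proof}
Let $W:=\ex[Z|\mathcal G]-\ex Z$, $A:=\{\|W\|_q>x\}$ and $q':=q/(q-1)$. Choose a $\mathcal G$-measurable $U$ with $\|U\|_{q'}=\one_A$ and $\ip WU=\|W\|_q\one_A$. For $0\le\operatorname{Re}z\le\frac12$ put
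\[
Z(z):=\sgn(Z)|Z|^{qz},\qquad U(z):=\sgn(U)|U|^{q'(1-z)},
\]
where zero coordinates remain zero. The function $f(z):=\ex\ip{Z(z)-\ex Z(z)}{U(z)}$ is bounded and continuous on the strip and analytic inside. If $\operatorname{Re}z=0$, then $\|Z(z)\|_\infty\le1$ and $\|U(z)\|_1=\one_A$, so $|f(z)|\le2\pr[A]$. If $\operatorname{Re}z=\frac12$, both vectors have $\ell^2$-norm at most $1$, so $|f(z)|\le C_0\alpha$ by (\ref{hil}). The three lines theorem gives
\[
x\,\pr[A]\le f(1/q)\le(2\pr[A])^{1-2/q}(C_0\alpha)^{2/q},
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{l:one}
Let $q\ge4$, and let $L$ be sufficiently large in terms of $q$. Let $Z_1,\dots,Z_L$ be random vectors with $\|Z_j\|_q\le b$, $\sum_j\|\ex|Z_j|\|_q\le\mu$ and $\alpha(\sigma(Z_j),\sigma(Z_i:i\le j-2))\le\alpha$. Then
\[
\pr\Big[\Big\|\sum_j(Z_j-\ex Z_j)\Big\|_q>L^{3/q}\min\{b\sqrt L,\ b+\mu\}\Big]\le L^q\alpha+2^{1-L^{1/q}}.
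\]
\end{lemma}

\begin{proof}
Assume $b=1$ and put $\nu:=\min\{L,1+\mu\}$. Let $\ex_j$ denote conditional expectation given $Z_{j-2},Z_{j-4},\dots$. Let $A_j$ be the event that both $\|\ex_jZ_j-\ex Z_j\|_q$ and $\|\ex_j|Z_j|-\ex|Z_j|\|_q$ are at most $1/L$. By Lemma \ref{l:int}, all $A_j$ occur except with probability $2LC_0(2L)^{q/2}\alpha\le L^q\alpha$. When they do, our sum differs by at most $1$ in norm from the sum of the vectors $d_j:=\one_{A_j}(Z_j-\ex_jZ_j)$. For each parity of $j$ these are martingale differences, and $\|d_j\|_q\le2$.

Let $\theta:=1/(q-1)$ and $a_j:=\one_{A_j}\|\ex_j|Z_j|\|_q$, so that $\sum_ja_j\le\nu$. H\"older's inequality gives $\ex_jZ_j^2\le(\ex_j|Z_j|)^{1-\theta}(\ex_j|Z_j|^q)^\theta$ in each coordinate. Since $2/q=(1-\theta)/q+\theta$, a second application gives $\|\ex_jd_j^2\|_{q/2}\le a_j^{1-\theta}$. Hence
\[
\Big\|\sum_j\ex_jd_j^2\Big\|_{q/2}\le L^\theta\nu\le L^{2/q}\nu.
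\]
Let $(M_j)$ be the martingale of one parity, and let $\tau$ be a stopping time. Apply (\ref{burk}) to each coordinate after time $\tau$, and sum over the coordinates. By Markov's inequality there is a constant $C_q'$ such that, conditionally on the past at $\tau$, the maximum $\max_{j>\tau}\|M_j-M_\tau\|_q$ exceeds $x:=C_q'L^{1/q}\sqrt\nu$ with probability at most $1/2$. Restarting at each such exceedance yields
\[
\pr\big[\max_j\|M_j\|_q>k(x+2)\big]\le2^{-k},\qquad k\in\N.
\]
Take $k=\lceil L^{1/q}\rceil$. For large $L$ we have $2k(x+2)+1\le L^{3/q}\sqrt\nu$, and $\sqrt\nu\le\min\{\sqrt L,1+\mu\}$.
\end{proof}

\subsection{Auxiliary results, Part II}\label{s:dec}

Fix $D>0$. Let $\xi_1,\dots,\xi_n$ be centered random vectors in $\R^N$, with $\xi_i$ a function of $X_i$. Let $\|\cdot\|$ be a norm on $\R^N$, let $T:\R^N\to\R^M$ be linear, and let $v\in(0,1]$. We assume
\begin{equation}\label{set}
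\|\xi_i\|\le1,\qquad\|Ty\|_\infty\le\|y\|\ \text{ for all }y,\qquad\big\|\ex|T\xi_i|\big\|_\infty\le v,\qquad M\le n^D.
\end{equation}
Write $S_I:=\sum_{i\in I}\xi_i$ and $S_t:=\xi_1+\dots+\xi_t$.

When $n=L^K$, a \emph{block} is a subset of $\{1,\dots,n\}$ of the form $\{jL^h+1,\dots,(j+1)L^h\}$. A block of length $L^h>1$ has $L$ \emph{children} of length $L^{h-1}$. The \emph{levels} of a block $I$ are the numbers $c\in\{1,L,L^2,\dots,|I|\}$. Put
\[
\lambda_c:=c^{-1-\vt},\qquad\tilde\lambda_c:=\min\{\lambda_c,v/c\}.
\]
In the next lemma, the component of level $c$ obeys the bounds one would expect from independent jumps of size $c$ that arrive at rate $\lambda_c$. Blocking at several scales has been used for mixing sums before, for instance in \cite{MPR}.

\begin{lemma}\label{l:dec}
For every $\eps>0$ there is an integer $K\ge(1+\vt)/\eps$ such that the following holds for $n=L^K$ and all $L\ge L_0(\eps,\vt,C_\alpha,D)$. For each block $I$, of length $\ell$, there are an event $\Theta_I$ and centered vectors $Y_I^c$, one for each level of $I$, that are determined by $(\xi_i)_{i\in I}$ and satisfy $S_I=\sum_cY_I^c$ and:
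\begin{itemize}
\item[(i)] $\pr[\Theta_I]\le n^\eps\ell^{-\vt}$. If $c<\ell$ and $\widetilde Y_I^c$ is the sum of $Y_J^c$ over the children $J$ of $I$, then
\[
Y_I^c=(1-\one_{\Theta_I})\widetilde Y_I^c+\ex\big[\one_{\Theta_I}\widetilde Y_I^c\big].
\]
\item[(ii)] $\ex\|Y_I^c\|\le n^\eps c\,\lambda_c\ell$ and $\|Y_I^c\|\le n^\eps c\,(1\vee\lambda_c\ell)$.
\item[(iii)] $\|TY_I^c\|_\infty\le n^\eps c\,(1\vee\tilde\lambda_c\ell)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $q\ge4$ with $(D+8)/q\le\eps/2$, and then $K$ with $(q+\vt+2)/K\le\eps/2$. Put $\Lambda:=L^{q+\vt+1}$ and, suppressing the dependence on $c$,
\[
a_h:=\Lambda L^{4(h+1)/q}\,c\,(1\vee\lambda_cL^h),\qquad
b_h:=\Lambda M^{1/q}L^{1+4(h+1)/q}\,c\,(1\vee\tilde\lambda_cL^h)^{1/2}.
\]
By induction on $h$ we construct the vectors for $|I|=L^h$ so that $\pr[\Theta_I]\le\Lambda L^{-h\vt}$ and
\begin{gather}
\|Y_I^c\|\le a_h,\qquad\|TY_I^c\|_q\le b_h,\label{sup}\\
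\ex\|Y_I^c\|\le2^{h+1}\Lambda c\lambda_cL^h,\qquad\big\|\ex|TY_I^c|\big\|_\infty\le2^{h+1}\Lambda c\tilde\lambda_cL^h.\label{mean}
\end{gather}
By the choice of $q$ and $K$, this proves the lemma.

For $h=0$ take $Y^1_{\{i\}}:=\xi_i$ and $\Theta_{\{i\}}:=\emptyset$. For $h\ge1$ let $\Theta_I$ be the event that $\|\widetilde Y_I^c\|>a_h/2$ or $\|T\widetilde Y_I^c\|_q>b_h/2$ for some $c<L^h$. For these $c$ define $Y_I^c$ by (i). Thus $Y_I^c$ is the centered version of $(1-\one_{\Theta_I})\widetilde Y_I^c$. This gives (\ref{sup}), and (\ref{mean}) follows from the induction hypothesis and the triangle inequality.

For $c=L^h$ let $Y_I^c$ be the centered version of $\one_{\Theta_I}S_I$, so that the components add up to $S_I$. Here $\|Y_I^c\|\le2c$, $\ex\|Y_I^c\|\le2c\,\pr[\Theta_I]$, and every coordinate of $\ex|TY_I^c|$ is at most $2c\min\{v,\pr[\Theta_I]\}$. So (\ref{sup}) and (\ref{mean}) hold for this level too, once the bound on $\pr[\Theta_I]$ is proved.

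To prove it, fix $c<L^h$. We apply Lemma \ref{l:one} twice to the children of $I$, with $\alpha=C_\alpha L^{-(h-1)\vt}$. First take the scalars $\|Y_J^c\|$, with $b=a_{h-1}$ and $\mu=2^h\Lambda c\lambda_cL^h$. Both numbers are at most $L^{-4/q}a_h$. Outside the exceptional event,
\[
\|\widetilde Y_I^c\|\le\mu+L^{3/q}(b+\mu)\le3L^{-1/q}a_h\le a_h/2.
\]
Next take the centered vectors $TY_J^c$, with $b=b_{h-1}$ and $\mu=2^h\Lambda M^{1/q}c\tilde\lambda_cL^h$. If $\tilde\lambda_cL^h\ge L$, then $b\sqrt L=L^{-4/q}b_h$. Otherwise $\mu\le b$, and so $b+\mu\le2L^{-4/q}b_h$. In both cases $\|T\widetilde Y_I^c\|_q\le2L^{-1/q}b_h\le b_h/2$ outside the exceptional event. Summing over $c$, we obtain for large $L$
\[
\pr[\Theta_I]\le2K\big(C_\alpha L^{q-(h-1)\vt}+2^{1-L^{1/q}}\big)\le\Lambda L^{-h\vt}.\qedhere
\]
\end{proof}

We need two pieces of notation. We write $Z_n\prec z_n$ if for every $\eps>0$ there is $\delta>0$ such that $\pr[Z_n>n^\eps z_n]\le n^{-\delta}$ for all large $n$. Such statements will be uniform in the data of (\ref{set}) for fixed $D$. They can therefore be multiplied, and $O(\log n)$ of them can be added. To prove them we may assume $n=L^K$, by appending vectors $\xi_i=0$. When Lemma \ref{l:dec} is in use, $x\lesssim y$ means $x\le C'n^{C\eps}y$, where $C$ is absolute and $C'$ depends only on $\eps,\vt,C_\alpha,D$. In particular $L^{1+\vt}\lesssim1$.

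Let $c_*:=n^{1/(1+\vt)}$, and let $\mathcal E$ be the event that
\begin{equation}\label{event}
\sum_{|I|=\ell}\|Y_I^c\|\le n^{1+2\eps}c^{-\vt}\qquad\text{for all block lengths $\ell$ and levels $c\le\ell$.}
\end{equation}
By (ii) and Markov's inequality, $\pr[\mathcal E]\ge1-(K+1)^2n^{-\eps}$. On $\mathcal E$ we have, for all $I$ and $c$,
\begin{equation}\label{all}
\|TY_I^c\|_\infty\lesssim c_*+\big(n\,v^{(1-1/\vt)_+}\big)^{1/2}\le2n^{1-r_\vt}.
\end{equation}
Indeed, for $c>c_*$ this follows from (\ref{event}) and $nc^{-\vt}\le c_*$. For $c\le c_*$, (iii) gives the bound $c+(nc\min\{v,c^{-\vt}\})^{1/2}$. The expression under the root is at most $c_*^2$ if $\vt\le1$, and at most $nv^{1-1/\vt}$ if $\vt>1$.

The following consequence will be needed in Section \ref{s:lin}.

\begin{lemma}\label{l:max}
Assume (\ref{set}).
\begin{itemize}
\item[(a)] $\max_{t\le n}\|TS_t\|_\infty\prec n^{1/(1+\vt)}+\big(n\,v^{(1-1/\vt)_+}\big)^{1/2}$.
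\item[(b)] For every $\delta>0$ there is $\delta'=\delta'(\delta,\vt,D)>0$ such that, for large $n$ and with probability at least $1-n^{-\delta'}$, each $S_t$, $t\le n$, can be written as $S_t'+S_t''$ with
\[
\|TS_t'\|_\infty\le n^\delta\big(1+\sqrt{nv}\big),\qquad\|S_t''\|\le n^{1-\delta'}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Every set $\{1,\dots,t\}$ is a disjoint union of at most $KL$ blocks, so (a) follows from (\ref{all}). For (b), let $S_t'$ collect the components of these blocks with $c\le n^{\delta/2}$. By (iii), $\|TS_t'\|_\infty\lesssim n^{\delta/2}(1+\sqrt{nv})$. On $\mathcal E$ we have $\|S_t''\|\lesssim n^{1-\delta\vt/2}$. Now take $\eps$ small.
\end{proof}

\subsection{Auxiliary results, Part III}\label{s:quad}

Let $G$ be a symmetric $N\times N$ matrix with entries in $[-1,1]$, where $3N\le n^D$, and assume $\|\xi_i\|_1\le1$. Let $H$ consist of $N$ columns of a Hadamard matrix whose order $N'\in[N,2N)$ is a power of $2$. Then $\|Hy\|_2^2=N'\|y\|_2^2$, and so $\|y\|_2\le\|Hy\|_\infty$. We use Lemma \ref{l:dec} with $\|\cdot\|=\|\cdot\|_1$, with $v=1$, and with $T$ formed by the rows of $G$ and $H$. Thus (iii) gives
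\begin{equation}\label{two}
\|GY_I^c\|_\infty\vee\|Y_I^c\|_2\le n^\eps c\,(1\vee\lambda_c|I|)^{1/2}.
\end{equation}
For $c\le c_*$ define
\[
\Gamma_c:=1\vee\sup_{1/\lambda_c\le\ell\le n}\min\big\{\lambda_c\ell,\ \ell^{-\vt}\sqrt{N\lambda_c\ell}\,\big\}.
\]
The next lemma shows that $\Gamma_c$ bounds the price of testing a component against vectors that depend on the data.

\begin{lemma}\label{l:test}
Let $A$ be a block and $c\le c_*$ one of its levels. Let $\varphi_1,\dots,\varphi_k$ be random vectors with $\sum_j\|\varphi_j\|_\infty^2\le1$. Suppose that they are all determined by the observations to the right of $A$, or all by those to the left. Then
\[
\sum_j\ex\ip{Y_A^c}{\varphi_j}^2\lesssim c^2\lambda_c|A|\,\Gamma_c.
\]
\end{lemma}

\begin{proof}
We treat the first case; the second is symmetric. Drop the index $c$. For a block $I\subset A$ of length $\ell\ge c$ put $w(I):=\sum_j\ex\ip{Y_I}{\varphi_j}^2$. If $\lambda\ell\le\Gamma$, then (ii) gives
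\begin{equation}\label{base}
w(I)\le\ex\|Y_I\|_1^2\lesssim c^2\lambda\ell\,\Gamma.
\end{equation}
Now suppose $\lambda\ell>\Gamma$. Then $\ell>c$, and $\ell^{-\vt}\sqrt{N\lambda\ell}\le\Gamma$ by the definition of $\Gamma$. Use (i) to split $Y_I$ into the contributions of the even children, of the odd children, and of $e:=\ex[\one_{\Theta_I}\widetilde Y_I]$. This gives
\[
w(I)\le3\sum_Jw(J)+6\sum_{J<J'}\big|\ex\ip{Y_J}{\psi_{J'}}\big|+3\|e\|_1^2,\qquad\psi_{J'}:=\sum_j\ip{Y_{J'}}{\varphi_j}\varphi_j,
\]
where the middle sum runs over pairs of children of equal parity.

The vector $\psi_{J'}$ is determined by the observations from $J'$ onwards, and these lie more than $\ell/L$ steps after $J$. Also $\|\psi_{J'}\|_2\le\sqrt N\,\|Y_{J'}\|_1$. By (\ref{hil}), (\ref{two}) and (ii),
\[
\big|\ex\ip{Y_J}{\psi_{J'}}\big|\lesssim\ell^{-\vt}\cdot c\sqrt{\lambda\ell}\cdot\sqrt N\,c\lambda\ell\le c^2\lambda\ell\,\Gamma.
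\]
The same bound holds for $\|e\|_1^2$, since $\|e\|_1\lesssim\pr[\Theta_I]\sqrt N\,c\sqrt{\lambda\ell}$ and also $\|e\|_1\lesssim c\lambda\ell$. Therefore
\[
w(I)-3\sum_Jw(J)\lesssim c^2\lambda\ell\,\Gamma.
\]
Iterate this from $I=A$ downwards until (\ref{base}) applies. There are at most $K$ steps, and at each step the block lengths add up to $|A|$. As $3^K$ is a constant, the claim follows.
\end{proof}

\begin{lemma}\label{l:quad}
For every $s\in[0,\frac14]$,
\[
\max_{t\le n}|\ip{S_t}{GS_t}|\prec N^s\big(n^{2-2r_\vt}+n^{3/2-(1+2\vt)s}\big).
\]
\end{lemma}

\begin{proof}
Write $A\sim B$ if $A$ and $B$ are distinct children of the same block. Split $\{1,\dots,t\}$ into at most $KL$ blocks, and expand each diagonal term down to single indices. For all $t\le n$ this gives
\begin{equation}\label{split}
|\ip{S_t}{GS_t}|\le n+\sum_{A\sim B}|\ip{S_A}{GS_B}|+(KL)^2\max_{A\cap B=\emptyset}|\ip{S_A}{GS_B}|.
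\end{equation}
There are only $K+1$ levels and $K+1$ block lengths. So it suffices to bound the sum and the maximum with $\ip{S_A}{GS_B}$ replaced by $Z_{A,B}:=\ip{Y_A^c}{GY_B^{c'}}$, for fixed levels $c,c'$ and fixed lengths of $A$ and $B$. Since $G$ is symmetric, we may assume $c'\le c$.

If $c>c_*$, then (\ref{event}) and (\ref{all}) show that on $\mathcal E$ both quantities are $\lesssim c_*n^{1-r_\vt}\le n^{2-2r_\vt}$. From now on let $c\le c_*$, and put $\sigma_c^2:=c^2\lambda_cn=nc^{1-\vt}$.

\emph{Step 1: the sum.} Let $|A|=|B|=\ell$. There are at most $Ln/\ell$ pairs $A\sim B$. If $\lambda_c\ell\ge1$, then also $\lambda_{c'}\ell\ge1$. In this case (\ref{two}) and Lemma \ref{l:test}, with a single test vector, give
\[
\ex|Z_{A,B}|\lesssim c\sqrt{\lambda_c\ell\,\Gamma_c}\cdot c'\sqrt{\lambda_{c'}\ell}=\frac\ell n\,\sigma_c\sigma_{c'}\sqrt{\Gamma_c}.
\]
If $\lambda_c\ell<1$, then $1\vee\lambda_{c'}\ell\le\lambda_{c'}/\lambda_c$. Now (ii) and (\ref{two}) give
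\[
\ex|Z_{A,B}|\lesssim c\lambda_c\ell\cdot c'\sqrt{\lambda_{c'}/\lambda_c}=\frac\ell n\,\sigma_c\sigma_{c'}.
\]
In both cases $\ex\sum_{A\sim B}|Z_{A,B}|\lesssim\sigma_c\sigma_{c'}\sqrt{\Gamma_c}$.

\emph{Step 2: the maximum.} Let $|B|=\ell'$. On $\mathcal E$ we have
\begin{equation}\label{square}
\sum_{|B|=\ell'}\|GY_B^{c'}\|_\infty^2\le n^{3\eps}\sigma_{c'}^2.
\end{equation}
If $\lambda_{c'}\ell'\ge1$, this follows from (\ref{two}). Otherwise $\|GY_B^{c'}\|_\infty^2\le n^\eps c'\|Y_B^{c'}\|_1$ by (ii), and it follows from (\ref{event}).

Fix $A$, and let $\mathcal E_A\supset\mathcal E$ be the event that (\ref{square}) holds with the sum restricted to the blocks $B$ on the right of $A$. For these $B$, the vectors $\one_{\mathcal E_A}GY_B^{c'}/(n^{3\eps/2}\sigma_{c'})$ satisfy the assumptions of Lemma \ref{l:test}. We argue in the same way on the left of $A$, and sum over $A$. The result is
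\[
\ex\Big[\one_{\mathcal E}\sum_{A\cap B=\emptyset}Z_{A,B}^2\Big]\lesssim\sigma_c^2\sigma_{c'}^2\Gamma_c.
\]

\emph{Step 3: the worst level.} By Markov's inequality, and since $\eps$ is arbitrary, it remains to bound $\sigma_c\sigma_{c'}\sqrt{\Gamma_c}$. As $c'\le c\le c_*$,
\[
\sigma_c\sigma_{c'}\le nc^{(1-\vt)_+}\le n^{2-2r_\vt}.
\]
This settles the case $\Gamma_c=1$. Otherwise we use $\min\{x,y\}\le x^{1-4s}y^{4s}$ to get
\[
\sigma_c\sigma_{c'}\sqrt{\Gamma_c}\le N^s\sup\Big\{nc^{(1-\vt)_+}(\lambda_c\ell)^{1/2-s}\ell^{-2s\vt}:\ 1\le c^{1+\vt}\le\ell\le n\Big\}.
\]
The logarithm of the expression in braces is affine in $(\log c,\log\ell)$, and this point ranges over a triangle. At the vertices $(c,\ell)=(1,1)$ and $(c_*,n)$ the expression is at most $n^{2-2r_\vt}$. At the vertex $(1,n)$ it equals $n^{3/2-(1+2\vt)s}$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{t:up}}

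On each product of two dyadic cubes of side $2^{-j}$, let $P_jg$ be the Taylor polynomial of $g$ of degree $\lceil\gamma\rceil-1$ at the center. Put $P_{-1}g:=0$. Then $\sup|g-P_jg|\le C2^{-j\gamma}$.

Expand $P_jg-P_{j-1}g$ on each such product in monomials rescaled to the two cubes. All norms on polynomials of bounded degree are equivalent, so the coefficients are $O(2^{-j\gamma})$. Hence
\[
(P_jg-P_{j-1}g)(x,y)=C2^{-j\gamma}\ip{\psi_j(x)}{G_j\psi_j(y)},
\]
where $\psi_j:E\to\R^{N_j}$ satisfies $\|\psi_j\|_1\le\frac12$, $N_j\le C2^{jd}$, and $G_j$ is symmetric with entries in $[-1,1]$.

Let $s:=\min\{\gamma/d,\frac14\}$. Then $2^{-j\gamma}N_j^s\le C$. By Remark \ref{r:thr}, replacing $\gamma/d$ by $s$ does not change $\kappa$. For $j\le j_n:=\lceil\gamma^{-1}\log_2n\rceil$ the dimension $N_j$ is bounded by a fixed power of $n$, so Lemma \ref{l:quad} applies to $\xi_i=\psi_j(X_i)-\ex\psi_j(X_i)$. The remainder $g-P_{j_n}g$ is uniformly $O(1/n)$. Since $\kappa\le1$, summing over $j$ gives
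\[
\max_{t\le n}t^2|Q_t(g)|\prec n^{2-\kappa}.
\]
The Borel--Cantelli lemma along the powers of $2$ completes the proof.\qed

\section{Proof of Theorem \ref{t:low}}\label{s:low}

\subsection{The case $\kappa=2r_\vt$}

This case uses long holding times, as do the known examples for sums \cite{Berbee,DMR}. Let $f(x):=2x_1-1$, where $x_1$ is the first coordinate of $x$, and let $g(x,y):=f(x)f(y)$. Then $g$ is degenerate, $\V_g(F)=0$ and $\V_g(\Fn)=(\frac1n\sum_{t\le n}f(X_t))^2$. If $\vt\ge1$, independent observations give the claim.

Let $\vt<1$. Take independent variables $R_s,U_s$, $s\in\Z$, where $U_s$ has law $F$ and $R_s$ is integer-valued with $\pr[R_s\ge k]=(1+k)^{-1-\vt}$ for $k\ge0$. Put $X_t:=U_{s(t)}$, where $s(t)$ is the smallest $s\le t$ with $s+R_s\ge t$. This sequence is stationary with marginal $F$. Unless $s+R_s\ge k$ for some $s\le0$, which has probability $O(k^{-\vt})$, the sequence $(X_t)_{t\ge k}$ agrees with one built from $(R_s,U_s)_{s\ge1}$ alone. So (\ref{mix}) holds.

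Let $k:=\lceil n^{1/(1+\vt)}\rceil$. With probability bounded away from zero, one $s\in[1,n/2]$ has $R_s\ge2k$, all other $s'\in[1,n/2]$ have $R_{s'}<k$, and $s'+R_{s'}<k$ for all $s'\le0$. Then $X_t=U_s$ for $s+k\le t\le s+2k$. Given the $R$'s, the sum $\sum_{t\le n}f(X_t)$ is a combination of independent variables that are uniform on $[-1,1]$, and for large $n$ one coefficient is at least $k$. By symmetry its modulus is at least $k/2$ with conditional probability at least $1/4$. As $k^2/n^2\ge n^{-2r_\vt}$, the claim follows.

\subsection{A building block}

We construct a sequence in which each observation is correlated, with strength $n^{-1/2}$, with each of its $n$ predecessors, while the whole past is almost uncorrelated with the whole future.

Let $n\ge2$, $\tau:=n^{-1/2}$ and $N=2^k$, and let $H(u,u'):=(-1)^{u\cdot u'}$ for $u,u'\in\{0,1\}^k$. Let $\zeta_i=(u_i,e_i)$, $i\in\Z$, be independent and uniform on $\{0,1\}^k\times\{-1,1\}$. Given all $\zeta_i$, let the signs $y_j\in\{-1,1\}$ be independent with means
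\[
\frac12\sin\Big(\tau\sum_{i=j-n}^{j-1}e_iH(u_i,u_j)\Big).
\]
The sequence $W_j:=(u_j,e_j,y_j)$ is stationary and $n$-dependent. By symmetry of the $e_i$, each $W_j$ is uniform on a set of $4N$ points. On this set define the degenerate kernel
\[
G\big((u,e,y),(u',e',y')\big):=(ey'+e'y)H(u,u').
\]

\begin{lemma}\label{l:block}
\begin{itemize}
\item[(a)] The sequence $(W_j)$ satisfies $\rho(1)\le2\sqrt{n/N}$.
\item[(b)] Let $(\beta_1,\dots,\beta_n)\in[0,1]^n$ be independent of $(W_j)$, with $\pr[\beta_i=1]\ge\frac34$ for all $i$. Then $Z:=\sum_{i,j=1}^n\beta_i\beta_jG(W_i,W_j)$ satisfies $\pr[|Z|\ge n^{3/2}/64]\ge2^{-14}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $f$ be a bounded function of $(W_j)_{j\ge1}$. Its conditional expectation given $(W_j)_{j\le0}$ is a function $\Phi$ of the independent variables $\zeta_{1-n},\dots,\zeta_0$. We have to show $\Var\Phi\le(4n/N)\,\ex f^2$. The Efron--Stein inequality \cite{Steele} states that $\Var\Phi\le\sum_i\ex\Var_i\Phi$, where $\Var_i$ is the variance in $\zeta_i$ alone.

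Fix $i\in\{1-n,\dots,0\}$ and the other arguments of $\Phi$. Let $P_\zeta$ be the law of $(W_j)_{j\ge1}$ when $\zeta_i=\zeta=(u,e)$, and put $\chi_\zeta:=eH(u,\cdot)$. Only the signs $y_j$ with $1\le j\le i+n$ are affected by $\zeta$. Since $\sin(x\pm\tau)=\sin x\cos\tau\pm\cos x\sin\tau$, their conditional means have the form $a_j+b_j\chi_\zeta(u_j)$. Here $a_j$ and $b_j$ are functions of $(\zeta_t)_{t\ge1}$ that do not depend on $\zeta$, with $|a_j|\le\frac12$ and $|b_j|\le\frac\tau2$.

Let $P$ be the law obtained by replacing these means by $a_j$. Then
\[
L_\zeta:=\frac{dP_\zeta}{dP}=\prod_{j=1}^{i+n}\big(1+z_j\chi_\zeta(u_j)\big),\qquad z_j:=\frac{y_jb_j}{1+y_ja_j}.
\]
Under $P$ and given $(\zeta_t)_{t\ge1}$, the $z_j$ are independent, centered and bounded by $\tau$. Expanding the product, we obtain for any real numbers $x_\zeta$
\begin{align*}
\int\Big(\sum_\zeta x_\zeta(L_\zeta-1)\Big)^2dP
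&\le\sum_{\emptyset\ne J\subset\{1,\dots,i+n\}}\tau^{2|J|}\int\Big(\sum_\zeta x_\zeta\prod_{j\in J}\chi_\zeta(u_j)\Big)^2dP\\
&\le2\big((1+\tau^2)^n-1\big)\sum_\zeta x_\zeta^2\ \le\ 4\sum_\zeta x_\zeta^2.
\end{align*}
The second inequality holds because the $u_j$ are independent and uniform under $P$, and distinct rows of $H$ are orthogonal. By duality,
\[
\sum_\zeta\Big(\int f\,dP_\zeta-\int f\,dP\Big)^2\le4\int f^2\,dP.
\]
Moreover,
\[
\tfrac12\big(L_{(u,1)}+L_{(u,-1)}\big)\ge\prod_j(1-z_j^2)^{1/2}\ge(1-1/n)^{n/2}\ge\tfrac12,
\]
so $P$ is at most twice the average $\overline P$ of the $2N$ laws $P_\zeta$. It follows that $\Var_i\Phi\le(4/N)\int f^2\,d\overline P$. Taking expectations and summing over $i$ proves (a).

(b) We have $Z=2\sum_j\beta_jy_j\sum_i\beta_ie_iH(u_i,u_j)$. Each inner sum has second moment at most $n$, so $\ex Z^2\le4n^3$. The expectation of $y_je_iH(u_i,u_j)$ is zero for $i\ge j$. For $1\le i<j\le n$ it equals $\frac12\sin\tau\,\cos^{n-1}\tau\ge\tau/8$. Since $\ex[\beta_i\beta_j]\ge\frac12$, we get $\ex Z\ge n^{3/2}/32$. Now apply the Paley--Zygmund inequality to $|Z|$.
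\end{proof}

\subsection{The case $\kappa<2r_\vt$}

Here $\kappa=\frac12+(1+2\vt)\gamma/d<1$. Let $0=k_0<k_1<\cdots$ be rapidly increasing integers, to be chosen below. Define $N_l$ by $4N_l=2^{d(k_l-k_{l-1})}$, and put $n_l:=\lfloor N_l^{1/(1+2\vt)}\rfloor$. Take independent building blocks $(W^l_t)_{t\in\Z}$ with parameters $(n_l,N_l)$ and kernels $G_l$.

Encode $W_t^l$ bijectively by the binary digits in positions $k_{l-1}+1,\dots,k_l$ of the $d$ coordinates of a point $X_t$. Let $w_l(x)$ be the value encoded by these digits of $x$. Then $(X_t)$ is stationary with marginal $F$. By the Cs\'aki--Fischer theorem \cite[Theorem 5.1]{Bradley}, the $\rho$-mixing coefficients of a family of independent sequences are the suprema of the individual ones. So Lemma \ref{l:block}(a) gives
\[
\rho(n)\le\sup_{l:\,n_l\ge n}2\sqrt{n_l/N_l}\le2n^{-\vt}.
\]

Let $\beta:\R^d\to[0,1]$ be smooth and $\Z^d$-periodic. Assume that it vanishes near the boundary of the unit cube and equals $1$ on a subset of the cube of measure $\frac34$. Put
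\[
g^{(l)}(x,x'):=2^{-l-\gamma k_l}\,G_l\big(w_l(x),w_l(x')\big)\,\beta(2^{k_l}x)\,\beta(2^{k_l}x'),\qquad g:=\sum_{l\ge1}g^{(l)}.
\]
The function $w_l$ is constant on dyadic cubes of side $2^{-k_l}$. Hence $g^{(l)}$ is smooth with $\gamma$-H\"older norm $O(2^{-l})$, and $g\in\mathbb H^\gamma$. The factor $\beta(2^{k_l}x)$ depends only on the digits after position $k_l$. So $g$ is degenerate with $\V_g(F)=0$, and the weights $\beta(2^{k_l}X_t)$ are independent of $W^l$.

By Lemma \ref{l:block}(b), with probability at least $2^{-14}$,
\[
\big|\V_{g^{(l)}}(\widehat F_{n_l})\big|\ge2^{-6-l-\gamma k_{l-1}}(4N_l)^{-\gamma/d}n_l^{-1/2}\ge c_l\,n_l^{-\kappa},
\]
where $c_l>0$ does not depend on $k_l,k_{l+1},\dots$.

Next let $j<l$. Given the weights, $n^2\V_{g^{(j)}}(\Fn)$ is a combination, with coefficients bounded by $2$, of $N_j^2$ products of two sums. Each sum has $n$ centered, $n_j$-dependent terms bounded by $1$. Hence $\ex|\V_{g^{(j)}}(\Fn)|\le2N_j^2(2n_j+1)/n$. The kernels with $j>l$ contribute at most $1/n_l$ in total if $k_{l+1}$ is large enough. Thus
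\[
\ex\big|\V_{g-g^{(l)}}(\widehat F_{n_l})\big|\le C_l/n_l,
\]
where $C_l$ depends only on $k_1,\dots,k_{l-1}$. Choose the $k_l$ successively so large that, in addition, $c_l\ge2/\log n_l$ and $C_l\le\log n_l$. Since $\kappa<1$, Markov's inequality gives the assertion along the sequence $(n_l)$.\qed

\section{Proof of Theorem \ref{t:lin}}\label{s:lin}

Write $r:=r_{\vt,p}$, $\Delta_t:=t(\widehat F_t-F)$ and $\Sigma:=n(\Fn+F)=2nF+\Delta_n$. For $t\le n$ the measures $|\Delta_t|$ and $tF$ are dominated by $\Sigma$. By Markov's inequality, $\int\phi\,d\Sigma\prec n$. For a function $f$ on $E^m$ put
\[
\mathcal R(f):=\max_{t\le n}\ \max_{2\le k\le m}\Big|\int f\,d\big(\Delta_t^{\otimes k}\otimes(tF)^{\otimes(m-k)}\big)\Big|.
\]
By the binomial expansion and the Borel--Cantelli lemma along the powers of $2$, (\ref{linear}) follows once we show
\begin{equation}\label{goal}
\mathcal R(g)\prec n^{m-r-\delta}\qquad\text{for some }\delta>0.
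\end{equation}
We may assume $|h|\le\frac12$.

\medskip
\emph{Step 1.} For any family $\mathcal F$ of at most $n^D$ measurable functions on $E$ with $|f|\le\phi$,
\begin{equation}\label{weighted}
\max_{t\le n}\ \max_{f\in\mathcal F}\Big|\int f\,d\Delta_t\Big|\prec n^{1-r}.
\end{equation}
To see this, we use Lemma \ref{l:max}(a) on $\R^{\mathcal F}$, with the maximum norm and $T$ the identity. For $p=\infty$ it applies directly, with $v=1$.

For $p<\infty$ put $a_*:=n^{\vt/((1+\vt)p)}$. The set $\{\phi>a_*\}$ contributes at most $\int_{\{\phi>a_*\}}\phi\,d\Sigma\prec na_*^{1-p}\le n^{1-r}$. Split its complement into the $O(\log n)$ parts on which $a/2<\phi\le a$, for $a=1,2,4,\dots$. After division by $2a$, the lemma applies to each part with $v=\min\{1,Ca^{-p}\}$. The resulting bound is
\[
a\,n^{1/(1+\vt)}+a\,\big(n\,a^{-p(1-1/\vt)_+}\big)^{1/2}.
\]
Both terms are monotone in $a$, and both are at most $n^{1-r}$ at $a=1$ and at $a=a_*$. This proves (\ref{weighted}).

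\medskip
\emph{Step 2.} Let $E_1,\dots,E_N$ be a partition of $E$, with $N$ at most a fixed power of $n$. For a signed measure $\nu$ put $[\nu]:=(\int_{E_a}\phi\,d\nu)_{a\le N}$. An array $G=(G_{a_1\dots a_k})$ with entries in $[-1,1]$ defines a multilinear form on $\R^N$. It also defines a \emph{step kernel}, equal to $G_{a_1\dots a_k}\phi^{\otimes k}$ on $E_{a_1}\times\dots\times E_{a_k}$. We denote both by $G$, so that $\int G\,d(\nu_1\otimes\dots\otimes\nu_k)=G([\nu_1],\dots,[\nu_k])$. Applying (\ref{weighted}) to the sections of the array gives
\begin{equation}\label{multi}
\max_{t\le n}\ \sup_{\|y_j\|_1\le1}\big|G([\Delta_t],y_2,\dots,y_k)\big|\prec n^{1-r}.
\end{equation}
The same holds with $[\Delta_t]$ in any other position.

\medskip
\emph{Step 3.} Let $G$ be a step kernel of order $m$ with $\int|G|\,dF^{\otimes m}\le n^{-2\beta}$, for a fixed $\beta\in(0,r]$. We claim that $\mathcal R(G)\prec n^{m-r-\delta}$ for some $\delta>0$.

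Call $b=(a_2,\dots,a_m)$ \emph{heavy} if $\sum_a|G_{ab}|[F]_a>n^{-\beta}$, and let $J$ be the indicator array of the heavy indices. Then $J([F],\dots,[F])\le n^{-\beta}$. Expanding $\Sigma=2nF+\Delta_n$ and using (\ref{multi}), we get $J([\Sigma],\dots,[\Sigma])\prec n^{m-1-\beta}$. By (\ref{multi}) again, the heavy indices contribute $\prec n^{m-r-\beta}$ to $\mathcal R(G)$. We may therefore set their entries to zero.

Let $T$ have the rows $(G_{ab})_{a\le N}$. Let $\delta'$ be given by Lemma \ref{l:max}(b) for $\delta=\beta/8$, and put $\theta:=\min\{\beta/8,\delta'/2\}$. Let $\xi_i$ be the centered version of
\[\tfrac12n^{-\theta}\big(\phi(X_i)\,\one\{\phi(X_i)\le n^\theta,\ X_i\in E_a\}\big)_{a\le N}.
\]
Then (\ref{set}) holds with the $\ell^1$-norm and $v=n^{-\beta}$. Furthermore,
\[
\max_{t\le n}\big\|[\Delta_t]-2n^\theta S_t\big\|_1\le\int_{\{\phi>n^\theta\}}\phi\,d\Sigma\prec n^{1-\theta(\min\{p,2\}-1)}.
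\]
So the lemma yields a decomposition $[\Delta_t]=y_t'+y_t''$, where $y_t'=2n^\theta S_t'$, with
\[
\max_t\|Ty_t'\|_\infty\prec n^{1/2-\beta/4},\qquad\max_t\|y_t''\|_1\prec n^{1-\theta'}
\]
for some $\theta'>0$. Insert this into the first argument of $G$. The vector $y_t'$ contributes $\prec n^{m-1/2-\beta/4}$. For $y_t''$ we apply (\ref{multi}) to the second argument, which is also $[\Delta_t]$, and obtain $\prec n^{m-r-\theta'}$. As $r\le\frac12$, the claim follows.

\medskip
\emph{Step 4.} Put $g_\eta^\pm:=h_\eta^\pm\phi^{\otimes m}$. These step kernels are symmetric, and (\ref{reg}) and H\"older's inequality give
\[
\int(g_\eta^+-g_\eta^-)\,dF^{\otimes m}\le C\eta^{1-1/p}.
\]
We use two values of $\eta$, both negative powers of $n$. The fine one gives $g^-\le g\le g^+$ such that $e:=g^+-g^-$ has integral at most $1/n$. The coarse one gives a lower bracket $g^\circ$ on at most $n^{r/4}$ cells.

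For the coarse partition, (\ref{weighted}) implies $\max_t\|[\Delta_t]\|_1\prec n^{1-3r/4}$. Hence $\mathcal R(g^\circ)\prec n^{m-3r/2}$. Step 3 applies to $e$, and to $g^--g^\circ$ on the common refinement of the two partitions. Finally, expanding $\Sigma=2nF+\Delta_n$,
\[
\mathcal R(g-g^-)\le\int e\,d\Sigma^{\otimes m}\le Cn^{m-1}\int e\,d\big(\Sigma\otimes F^{\otimes(m-1)}\big)+C\,\mathcal R(e).
\]
The first term on the right has expectation $O(n^{m-1})$. Since $g=g^\circ+(g^--g^\circ)+(g-g^-)$, this proves (\ref{goal}) and hence (\ref{linear}). Applying (\ref{weighted}) to a multiple of $g_1$ now gives (\ref{mz}) for every exponent below $r$.

It remains to treat the U-statistic. It differs from $\V_g(\Fn)$ by at most
\[
\frac Cn\,\max_{i\le n}\phi(X_i)\,\Big(\int\phi\,d\Fn\Big)^{m-1}.
\]
Almost surely, the maximum is $O(n^{1/p})$ by the Borel--Cantelli lemma, and the integral stays bounded by (\ref{weighted}). Since $1-1/p>r$, the difference can be absorbed into the remainder.\qed

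\begin{thebibliography}{99}\small

\bibitem{Aaronson} Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics. \emph{Trans. Amer. Math. Soc.} 348, 2845--2866.

\bibitem{Berbee} Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. \emph{Probab. Theory Related Fields} 74, 255--270.

\bibitem{BZ} Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. \emph{Bernoulli} 20, 846--877.

\bibitem{Bradley} Bradley, R.\,C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

\bibitem{Burkholder} Burkholder, D.\,L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem{DP} Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

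\bibitem{DS} Dehling, H. and Sharipov, O.\,Sh. (2009). Marcinkiewicz--Zygmund strong laws for U-statistics of weakly dependent observations. \emph{Statist. Probab. Lett.} 79, 2028--2036.

\bibitem{DW1} Dehling, H. and Wendler, M. (2010). Central limit theorem and the bootstrap for U-statistics of strongly mixing data. \emph{J. Multivariate Anal.} 101, 126--137.

\bibitem{DW2} Dehling, H. and Wendler, M. (2009). Law of the iterated logarithm for U-statistics of weakly dependent observations. arXiv:0911.1200.

\bibitem{DMR} Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

\bibitem{Giraudo} Giraudo, D. (2023). Functional central limit theorem and Marcinkiewicz strong law of large numbers for Hilbert-valued U-statistics of absolutely regular data. arXiv:2311.05202.

\bibitem{MPR} Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474.

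\bibitem{Pisier} Pisier, G. (2010). Complex interpolation between Hilbert, Banach and operator spaces. \emph{Mem. Amer. Math. Soc.} 208, no.~978.

\bibitem{RioMZ} Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. \emph{Ann. Probab.} 23, 918--937.

\bibitem{RioLIL} Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. \emph{Ann. Probab.} 23, 1188--1203.

\bibitem{SHW} Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. \emph{Electron. J. Probab.} 25.

\bibitem{Steele} Steele, J.\,M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14, 753--758.

\bibitem{Yoshihara} Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete} 35, 237--252.

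\bibitem{Zaehle} Z\"ahle, H. (2013). Marcinkiewicz--Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators. arXiv:1301.0726.

\end{thebibliography}

\end{document}
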